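# Flow Matching Needs Half a Derivative: Sharp Error Bounds via Discrete Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a small flow matching loss suffices for sampling in continuous space, if no score is available and no velocity field is assumed Lipschitz. Consider a path of densities on the torus, bounded above and below, with a bounded velocity. Suppose the density has $s<1$ derivatives in $L^2$, the true velocity has $r<1$, and the learned velocity is any measurable field with risk $\varepsilon^2$. In dimension at least two, consistent sampling is possible if and only if $s+\max\{r,1/2\}\ge1$. We find the minimax error up to constants in every case: polynomial above this threshold, logarithmic on it, and constant below it. The optimal sampler converts the learned field into a discrete flow with factorized velocities. We then show that straight-line interpolation supplies the required half derivative automatically. For every coupling comparable to the uniform or Gaussian product measure, the source and the rectified flow velocity therefore determine the target, with error $O(1/\log(1/\varepsilon))$ and no smoothness assumption.

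**Keywords:** Flow Matching, Rectified Flow, Discrete Flows, Minimax Rates, Velocity Averaging

## 1 Introduction

We give matching upper and lower bounds on how well a distribution can be generated from an $L^2$-accurate velocity field of low regularity. Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) fits a velocity by least squares. Its appeal is that the source, the coupling and the interpolation may be chosen freely.

Existing guarantees cover only part of this freedom. With an independent Gaussian source, the velocity determines the score, and $L^2$ accuracy is enough (Chen et al., 2023). Without a score, the standard bounds grow exponentially in a Lipschitz constant of the learned field (Benton et al., 2024; Su et al., 2025b). Even for the exact velocity, the correctness of rectified flow rests on a uniqueness hypothesis, which has been verified under smoothness conditions (Hertrich et al., 2025; Mena et al., 2025). Three questions remain. How much regularity makes a small loss sufficient? What is the best error any sampler can then achieve? Does rectified flow have this regularity when the data have none?

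We answer them with an idea from the discrete setting. Su et al. (2025a) bound the total variation error of discrete flow matching by applying variation of constants to the Kolmogorov equation. Their argument compares distributions and never compares trajectories, so it uses no Lipschitz constant. We build a discrete flow from a continuous velocity and carry their argument over to it.

**Contributions.** There are three main results.

- **An Intrinsic Error Bound.** Theorem 3.1 bounds the error of our sampler by the velocity risk and two moduli of continuity of the true flow. The learned field need only be measurable.
- **The Exact Threshold and Minimax Rates.** Theorem 4.1 gives the minimax error for all $s\in(0,1)$ and $r\in[0,1)$, with no logarithmic gap. The lower bound applies to every procedure, even one that knows the source and the whole learned field.
- **Rectified Flow without Smoothness.** Theorem 5.1 proves identifiability and a convergence rate for dependent couplings whose densities may be discontinuous.

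**Organization.** Section 2 defines the setting and the sampler. Sections 3–5 state the results, and Section 6 discusses their limits. Appendix A covers earlier work. Appendices B–D contain the proofs.

**Notation.** The space $\Omega$ is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$. We write $\delta_yf=f(\cdot+y)-f$, and $\tilde f$ for the Fourier transform. The Sobolev seminorm is $[f]_\sigma^2=\sum_{k\ne0}|k|^{2\sigma}|\tilde f(k)|^2$, with an integral in place of the sum on $\mathbb R^d$. The bounded Lipschitz distance is
$$\mathrm{BL}(P,Q)=\sup\Big\{\int f\,d(P-Q):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}\le2\,\mathrm{TV}(P,Q).$$
On the torus it is equivalent to the 1-Wasserstein distance. We fix $\Lambda\ge2$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\Lambda$ and the smoothness indices. Rates are stated for sufficiently small $\varepsilon$.

## 2 Preliminaries

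**Flows and Risk.** A *flow* $(p,v)$ consists of a weakly continuous path of probability densities $(p_t)_{t\in[0,1]}$ and a measurable field $v$ such that
$$\partial_tp+\operatorname{div}(pv)=0$$
in distributions. The source is $p_0$ and the target is $p_1$. The risk of a measurable field $\hat v$ is its excess flow matching loss,
$$\mathcal R(\hat v)=\int_0^1\!\!\int|\hat v_t-v_t|^2\,p_t\,dx\,dt.$$
When $|v|\le\Lambda$, we project $\hat v$ onto the ball of radius $\Lambda$. This cannot increase the risk.

**Rectified Flow.** Given a coupling $(X_0,X_1)$, let $W=X_1-X_0$. On the torus, take the representative of $W$ in $[-\frac12,\frac12)^d$. Rectified flow uses
$$X_t=X_0+tW,\qquad p_t=\mathrm{Law}(X_t),\qquad v_t(x)=\mathbb E[W\mid X_t=x].$$

**The Discrete Flow Sampler.** Let $K=\zeta^2$ be an even probability density, with $\zeta$ smooth and supported in the ball of radius $1/2$. Write $f^h(x)=\mathbb Ef(x-hZ)$, where $Z\sim K$. The sampler takes a scale $h\in(0,1]$ and a noise level $\kappa\in[h^2,h]$. Set $M=\lceil\Lambda h^{-2}\rceil$.

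1. Start from $Y_0=X_0+hZ$, where $X_0\sim p_0$ is independent of $Z$.
2. At each ring $t\in[0,1]$ of a Poisson clock of rate $2d\kappa M^2$, draw a uniform coordinate $i$ and a fresh $Z\sim K$. Move from $Y$ to $Y\pm e_i/M$ with probability
$$\frac12\pm\frac{\hat v^i_t(Y-hZ)}{4\kappa M}.$$
3. Output $Y_1$. We call its law $\hat P$.

The probabilities are valid because $\kappa M\ge\Lambda$. The expected number of evaluations of $\hat v$ is $2d\kappa M^2\lesssim\kappa h^{-4}$.

On the torus, given $Y_0$, the chain lives on a copy of $\{1,\dots,M\}^d$ and changes one coordinate per jump. It is thus a discrete flow with factorized velocities and vocabulary size $M$. No retraining is needed.

## 3 Error Bounds for Flow Matching via Discrete Flows

We measure the roughness of the true flow at scale $h$ by two quantities.

**Definition 3.1 (Moduli of a Flow).**
$$\omega(h)^2=\sup_{|y|\le h}\int_0^1\!\!\int(\delta_y\sqrt{p_t})^2\,dx\,dt,$$
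$$\chi(h)=\sup_{|y|\le h}\int_0^1\!\!\int\Big(|\delta_yp_t|\,|\delta_yv_t|+\big(p_t-\Lambda^2p_t(\cdot+y)\big)_+\Big)\,dx\,dt.$$
The last term vanishes if $1/\Lambda\le p\le\Lambda$.

**Theorem 3.1 (Intrinsic Error Bound).** Let $(p,v)$ be a flow on $\Omega$ with $|v|\le\Lambda$, and let $\mathcal R(\hat v)\le\varepsilon^2$. Then
$$\mathrm{TV}(p_1^h,\hat P)\lesssim\frac{\varepsilon}{\sqrt\kappa}+\frac{\sqrt\kappa\,\omega(h)}{h}+\min\Big\{\frac{\chi(h)}h,\ \frac{\omega(h)}{\sqrt\kappa}\Big\}+h.$$
The same bound holds for $\mathrm{BL}(p_1,\hat P)$.

*Proof.* See Appendix B. ∎

The four terms come from learning, added noise, roughness of the flow, and the lattice, in that order.

**Remark 3.1 (Comparison with the Discrete Bound).** Su et al. (2025a) estimate the evolution operator by Grönwall's inequality, which costs a factor exponential in the jump rates. Our rates diverge as $h\to0$, so we use the contraction property of Markov operators. We also apply variation of constants a second time, to the square of the test function. This gives the factors $\kappa^{-1/2}$ that the sharp rates require.

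**Roadmap.** Lemmas B.1 and B.2 give Theorem 3.1. Tuning $h$ and $\kappa$ gives the upper bounds of Theorem 4.1, and a mixing flow run backward gives the lower bounds. Lemmas D.1 and D.2 show that rectified flow reaches the threshold, which gives Theorem 5.1.

## 4 Minimax Rates for Sampling from a Learned Velocity

We now ask what any procedure can achieve.

**Definition 4.1 (Flow Class and Minimax Error).** Let $\mathcal C_{s,r}$ be the set of flows on $\mathbb T^d$ with
$$1/\Lambda\le p\le\Lambda,\qquad|v|\le\Lambda,\qquad\int_0^1\big([p_t]_s^2+[v_t]_r^2\big)\,dt\le\Lambda^2.$$
Define
$$\mathcal E_{s,r}(\varepsilon)=\inf_{\mathcal A}\ \sup\big\{\mathrm{BL}(\mathcal A(p_0,\hat v),p_1):\ (p,v)\in\mathcal C_{s,r},\ \mathcal R(\hat v)\le\varepsilon^2\big\},$$
where $\mathcal A$ ranges over all maps from pairs $(p_0,\hat v)$ to probability measures.

The case $r=0$ places no smoothness condition on the true velocity.

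**Theorem 4.1 (Minimax Rates).** Let $d\ge2$, $s\in(0,1)$ and $r\in[0,1)$, and let $\Lambda$ exceed a constant depending on $s$ and $r$. Put
$$\bar r=\max\{r,\tfrac12\},\qquad\mu=s+\bar r-1.$$
Then
$$\mathcal E_{s,r}(\varepsilon)\asymp\begin{cases}1,&\mu<0,\\ (\log(1/\varepsilon))^{-1/2},&\mu=0,\ r<\frac12,\\ (\log(1/\varepsilon))^{-1},&\mu=0,\ r\ge\frac12,\\ \varepsilon^{\mu/(\mu+\bar r)},&\mu>0.\end{cases}$$
The upper bounds hold for all $d\ge1$ and $\Lambda\ge2$. The discrete flow sampler attains them with one draw from $p_0$ and $O(\varepsilon^{-6})$ expected evaluations of $\hat v$. When $\mu=0$, it chooses $h$ at random.

*Proof.* See Appendix C. ∎

**Remark 4.1 (Half a Derivative).** For $r=0$, the threshold is $s=1/2$ and the rate above it is $\varepsilon^{1-1/(2s)}$. Smoothness of the velocity gives no improvement until $r$ reaches $1/2$. For $r=s$, the threshold is again $1/2$ and the rate above it is $\varepsilon^{(2s-1)/(3s-1)}$.

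**Remark 4.2 (Total Variation).** The targets in our lower bound are uniformly Lipschitz. For Lipschitz targets, $\mathrm{TV}(p_1,p_1^h)\lesssim h$. The same rates therefore hold in total variation over flows in $\mathcal C_{s,r}$ with a $\Lambda$-Lipschitz target.

## 5 Rectified Flow without Smoothness

Theorem 4.1 might suggest that rectified flow fails on discontinuous data. However, straight lines reach each point with a spread of velocities. Averaging over them gains half a derivative for both $p$ and $v$, which is enough to reach the threshold.

**Assumption 5.1.** Let $\pi$ be the uniform law on $\mathbb T^d$ or the standard Gaussian law on $\mathbb R^d$. The coupling $(X_0,X_1)$ has a measurable density $g$ with respect to $\pi\otimes\pi$, and $1/\Lambda\le g\le\Lambda$.

The endpoints may be dependent, and neither marginal has to equal $\pi$.

**Theorem 5.1 (Distribution Error for Rectified Flow).** Suppose Assumption 5.1 holds and $\mathcal R(\hat v)\le\varepsilon^2$.

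1. With $O(1/\varepsilon)$ expected evaluations of $\hat v$, the discrete flow sampler achieves
$$\mathrm{BL}(p_1,\hat P)\lesssim\frac1{\log(1/\varepsilon)}.$$
On $\mathbb R^d$, it is run after the change of variables (D.2).
2. Two such couplings with the same source and the same velocity have the same target.
3. On $\mathbb T^d$, if also $[g]_\alpha\le\Lambda$ for some $\alpha\in(0,\frac12)$, then the sampler of Theorem 4.1 achieves $\mathrm{BL}(p_1,\hat P)\lesssim\varepsilon^{4\alpha/(1+6\alpha)}$.

*Proof.* See Appendix D. ∎

**Remark 5.1.** Part 2 needs some hypothesis. If $X_0=0$ in $\mathbb R^d$, then $v_t(x)=x/t$ whatever the target is.

## 6 Discussion and Conclusion

Below one derivative, a small velocity loss determines the target exactly when $s+\max\{r,1/2\}\ge1$. Whenever it does, a factorized jump process recovers the target at the optimal rate. Straight-line interpolation meets the condition without any smoothness of the data, whereas general interpolations can fail even when both endpoints are smooth.

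The results have three limitations. First, Theorems 4.1 and 5.1 assume two-sided density bounds, although Theorem 3.1 does not. Second, our hard flows are not constructed from straight lines, so we do not claim that the rates in Theorem 5.1 are optimal within that smaller class. Third, the sampler is stochastic. We do not prove uniqueness for the rectified flow ODE, and we have not optimized the number of evaluations.

# Appendix

## A Related Work

**Error Bounds for Flow Matching.** Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) bound the Wasserstein error by $\varepsilon$ times the exponential of a Lipschitz constant of $\hat v$. Su et al. (2025b) obtain a KL bound from derivative bounds on both velocities. Albergo et al. (2023) control stochastic samplers using a Gaussian latent variable and a learned score. Stéphanovitch (2026) studies Lipschitz regularity along Gaussian-mixture paths. Zhou et al. (2026) allow non-Gaussian sources and very general targets, assuming an independent coupling, a Lipschitz source score and the exact velocity. These works give faster rates under their hypotheses, but do not cover the classes studied here.

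**Validity of Rectified Flow.** Liu et al. (2023) assume that the ODE has a unique solution. Hertrich et al. (2025) verify this when the conditional law of the source is smooth, and give a coupling for which it fails. Mena et al. (2025) treat independent couplings of regular densities.

**Discrete Flows.** Lemma B.1 develops the variation of constants argument of Su et al. (2025a). Its quadratic term is an analogue of Hellinger process bounds (Jacod and Shiryaev, 2003). Approximating a drift by a lattice chain is classical (Kushner and Dupuis, 2001). Holderrieth et al. (2025) use jump processes for generation in continuous space.

**Rough Transport.** Commutator estimates go back to DiPerna and Lions (1989), and the bilinear form we use is due to Constantin, E and Titi (1994). It is known from that theory that commutators vanish given enough fractional regularity. The exponent $1/2$ for bounded velocities also appears in the Obukhov–Corrsin theory of passive scalars (Drivas et al., 2022; Colombo et al., 2023). Seis (2017) proves logarithmic stability when the velocity has one full derivative.

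Reversing a mixing flow to obtain non-uniqueness follows Depauw (2003), and we use the mixer of Alberti, Crippa and Mazzucato (2019). Lemma D.1 is the velocity averaging lemma of Golse et al. (1988), and Lemma D.2 is a Gaussian counterpart. What is new here is the guarantee for measurable learned fields, the matching rates including the critical cases, and the use of averaging to validate rectified flow.

## B Proof of Theorem 3.1

**Organization.** Section B.1 defines the residual of the smoothed true path in the sampler's Kolmogorov equation. Section B.2 converts residual bounds into total variation bounds and decomposes the flux. Section B.3 combines the two.

### B.1 Preliminaries

Put $a=\hat v^h$ and $j=pv$. The sampler jumps by $\pm e_i/M$ at rate
$$u^{i,\pm}_t=\kappa M^2\pm\tfrac M2a^i_t\ \ge\ \tfrac12\kappa M^2.$$
Define
$$(\nabla_Mf)_i=\tfrac M2\big(\delta_{e_i/M}f-\delta_{-e_i/M}f\big),\qquad\Delta_Mf=M^2\sum_{i,\pm}\delta_{\pm e_i/M}f,$$
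and let $\operatorname{div}_M$ be the negative adjoint of $\nabla_M$. The generator is
$$L_tf=\sum_{i,\pm}u_t^{i,\pm}\,\delta_{\pm e_i/M}f=\kappa\Delta_Mf+a_t\cdot\nabla_Mf.$$
The lower bound on the rates gives
$$\Gamma_t(f):=L_t(f^2)-2fL_tf=\sum_{i,\pm}u_t^{i,\pm}(\delta_{\pm e_i/M}f)^2\ \ge\ \kappa|\nabla_Mf|^2.\tag{B.1}$$

Testing the continuity equation against the kernel shows that $p_t^h(x)$ is absolutely continuous in $t$, with $\partial_tp^h=-\operatorname{div}j^h$. The residual is
$$\varrho_t:=\partial_tp_t^h-L_t^*p_t^h=-\operatorname{div}j_t^h-\kappa\Delta_Mp_t^h+\operatorname{div}_M(a_tp_t^h).\tag{B.2}$$

### B.2 Auxiliary Lemmas

**Lemma B.1 (Variation of Constants with Energy).** Suppose that for almost every $t$ and all bounded measurable $f$,
$$\Big|\int f\varrho_t\Big|\le A_t\|f\|_\infty+B_t\Big(\int\Gamma_t(f)\,p_t^h\Big)^{1/2}.$$
Let $A=\int_0^1A_t\,dt$ and $B^2=\int_0^1B_t^2\,dt$. Then $\mathrm{TV}(p_1^h,\hat P)\le A+2B$.

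*Proof.* We may assume $A,B\le1$. Fix $f$ with $|f|\le\frac12$, and set $f_t(x)=\mathbb E[f(Y_1)\mid Y_t=x]$. Then $|f_t|\le\frac12$. Since the rates are bounded, $\partial_tf_t=-L_tf_t$ in integral form.

The functions $f_t$ and $L_tf_t$ are bounded, while $p^h$ and $\partial_tp^h$ are integrable. So the product rule and Fubini's theorem apply. As $Y_0\sim p_0^h$,
$$\int fp_1^h-\int f\,d\hat P=\int_0^1\!\!\int f_t\varrho_t\le\frac A2+B\sqrt D,\qquad D:=\int_0^1\!\!\int\Gamma_t(f_t)\,p_t^h.\tag{B.3}$$
The same computation for $f_t^2$ gives
$$\int f_1^2p_1^h-\int f_0^2p_0^h=D+\int_0^1\!\!\int f_t^2\varrho_t.$$
Because $|f_t|\le\frac12$, we have $\Gamma_t(f_t^2)\le\Gamma_t(f_t)$. Hence
$$D\le\tfrac14+\tfrac A4+B\sqrt D\le\tfrac12+\sqrt D,$$
so $\sqrt D\le2$. Insert this in (B.3) and take the supremum over $f$. ∎

**Lemma B.2 (Flux Decomposition).** We can write $j^h=ap^h+q+\ell$ so that, integrating over time and space and taking $0/0=0$,
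$$\iint\frac{|\ell|^2}{p^h}\lesssim\varepsilon^2,\qquad\iint|\nabla q|\lesssim\frac{\chi(h)}h,\qquad\iint\frac{|q|^2}{p^h}\lesssim\omega(h)^2,\qquad\iint\frac{|\nabla p^h|^2}{p^h}\lesssim\frac{\omega(h)^2}{h^2}.$$

*Proof.* Let $e=v-\hat v$, and let $Z,Z'\sim K$ be independent. Inside expectations, unprimed functions are evaluated at $x-hZ$ and primed functions at $x-hZ'$. These points are at most $h$ apart. By symmetry,
$$j^h-ap^h=\mathbb E[p(v-\hat v')]=\tfrac12\mathbb E[(p-p')(v-v')]+\mathbb E[pe'].$$
Set
$$\ell=\mathbb E[\min\{p,\Lambda^2p'\}\,e'],\qquad q=\mathbb E\,Q,\qquad Q=\tfrac12(p-p')(v-v')+(p-\Lambda^2p')_+\,e'.$$

**Step 1: The Learning Term.** Cauchy–Schwarz gives $|\ell|^2\le p^h\,\Lambda^2\,\mathbb E[p'|e'|^2]$. Dividing by $p^h$ and integrating proves the first bound.

**Step 2: The Gradient of $q$.** With $K_h=h^{-d}K(\cdot/h)$, and lifting periodically on the torus,
$$q(x)=\iint K_h(x-y)K_h(x-y')\,Q(y,y')\,dy\,dy'.$$
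Differentiating the kernels yields
$$|\nabla q(x)|\le\frac1h\iint\big(|\nabla K(z)|K(z')+K(z)|\nabla K(z')|\big)\,|Q(x-hz,x-hz')|\,dz\,dz'.$$
For fixed $z,z'$, the integral of $|Q|$ over $(t,x)$ is at most $2\Lambda\chi(h)$, since $|e|\le2\Lambda$. This proves the second bound.

**Step 3: The Size of $q$.** We have $|Q|\le3\Lambda|p-p'|$ and $\mathbb E(\sqrt p+\sqrt{p'})^2\le4p^h$. By Cauchy–Schwarz,
$$|q|^2\le36\Lambda^2\,p^h\,\mathbb E(\sqrt p-\sqrt{p'})^2.$$
This gives the third bound.

**Step 4: The Gradient of $p^h$.** Let $S=(\nabla K/K)(Z)$. Then $\mathbb ES=0$ and $\mathbb E|S|^2\le4\int|\nabla\zeta|^2$. Thus $\nabla p^h=h^{-1}\mathbb E[S(p-p')]$, and
$$|\nabla p^h|^2\le4h^{-2}\,p^h\,\mathbb E\big[|S|^2(\sqrt p-\sqrt{p'})^2\big].$$
Divide by $p^h$ and integrate over $(t,x)$ with $Z,Z'$ fixed. This gives the last bound. ∎

### B.3 Main Proof of Theorem 3.1

By (B.2) and Lemma B.2,
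$$\varrho=-\operatorname{div}_M(q+\ell+\kappa\nabla p^h)+E,$$
where
$$E=(\operatorname{div}_M-\operatorname{div})j^h+\kappa\,(\operatorname{div}_M\nabla p^h-\Delta_Mp^h).$$
Central differences are accurate to second order, and $\|\nabla^mf^h\|_1\lesssim h^{-m}\|f\|_1$. Taylor's formula and $\kappa\le h$ therefore give
$$\|E_t\|_1\lesssim M^{-2}\big(\|\nabla^3j_t^h\|_1+\kappa\|\nabla^4p_t^h\|_1\big)\lesssim M^{-2}h^{-3}\le h.$$

For a vector field $w$, there are two bounds:
$$\Big|\int f\operatorname{div}_Mw\Big|\lesssim\|f\|_\infty\|\nabla w\|_1,$$
$$\Big|\int f\operatorname{div}_Mw\Big|=\Big|\int\nabla_Mf\cdot w\Big|\le\Big(\frac1\kappa\int\frac{|w|^2}{p_t^h}\Big)^{1/2}\Big(\int\Gamma_t(f)\,p_t^h\Big)^{1/2}.$$
The second uses (B.1). Apply it to $\ell$ and to $\kappa\nabla p^h$. For $q$ we have a choice.

- The first bound gives $A\lesssim h+\chi(h)/h$ and $B\lesssim\varepsilon/\sqrt\kappa+\sqrt\kappa\,\omega(h)/h$.
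- The second gives $A\lesssim h$ and $B\lesssim(\varepsilon+\omega(h))/\sqrt\kappa+\sqrt\kappa\,\omega(h)/h$.

Lemma B.1, with the better choice, proves the total variation bound. Finally, $\mathrm{BL}(p_1,p_1^h)\le h$. ∎

## C Proof of Theorem 4.1

**Organization.** Section C.1 collects three lemmas. Sections C.2 and C.3 prove the upper and lower bounds.

### C.1 Auxiliary Lemmas

Write $m_f(h)^2=\sup_{|y|\le h}\int_0^1\|\delta_yf_t\|_2^2\,dt$. Sums over $h$ run over $1,\frac12,\frac14,\dots$.

**Lemma C.1 (Summability over Scales).** For $\sigma\in(0,1)$,
$$\sum_hh^{-2\sigma}m_f(h)^2\lesssim\int_0^1[f_t]_\sigma^2\,dt.$$
In particular, if the right side is $O(1)$, then $m_f(h)\lesssim h^\sigma$ for all $h\le1$.

*Proof.* For $|y|\le h$, we have $|e^{2\pi ik\cdot y}-1|^2\lesssim\min\{1,h^2|k|^2\}$. Also $\sum_hh^{-2\sigma}\min\{1,h^2|k|^2\}\lesssim|k|^{2\sigma}$. Apply Plancherel's theorem. The last claim follows because $m_f$ is nondecreasing. ∎

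Let $H$ be the set of powers of two in $[\varepsilon^{1/2},\varepsilon^{1/4}]$, so $|H|\asymp\log(1/\varepsilon)$.

**Lemma C.2 (A Random Scale).** Let a flow on $\Omega$ satisfy $|v|\le\Lambda$, $\sum_h\chi(h)/h\lesssim1$, and $\omega(h)\lesssim h^\sigma$ for some $\sigma>0$. Let $\mathcal R(\hat v)\le\varepsilon^2$. Run the sampler with $h$ uniform on $H$ and $\kappa=h^2$. Then $\mathrm{BL}(p_1,\hat P)\lesssim1/\log(1/\varepsilon)$, and the expected number of evaluations is $O(1/\varepsilon)$.

*Proof.* For each $h\in H$, Theorem 3.1 bounds the error by a constant times
$$\varepsilon^{1/2}+\varepsilon^{\sigma/4}+\chi(h)/h+\varepsilon^{1/4}.$$
Average over $H$, using the convexity of $\mathrm{BL}$. The cost is $O(\kappa h^{-4})=O(1/\varepsilon)$. ∎

The next result is quoted. Item 4 follows from the block formula (4.3) of Bruè and De Lellis, whose blocks have mean zero.

**Lemma C.3 (Alberti et al., 2019, as stated in Bruè and De Lellis, 2023, Theorem 4.1).** Let $\lambda_n=5^{-n}$. For $n\ge1$, there are smooth functions $\rho_n$ and fields $u_n$ on $\mathbb T^2\times[0,1]$ with the following properties, uniformly in $n$ and time.

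1. $\partial_t\rho_n+u_n\cdot\nabla\rho_n=0$, $\operatorname{div}u_n=0$, and $\rho_n(\cdot,1)=\rho_{n+1}(\cdot,0)$.
2. $\|u_n\|_\infty\lesssim\lambda_n$ and $\|\nabla u_n\|_\infty\lesssim1$.
3. $|\rho_n|\le10$, $\|\rho_n\|_2=1$, $\|\nabla\rho_n\|_\infty\lesssim\lambda_n^{-1}$, and $\|\rho_n\|_{\dot H^{-1}}\lesssim\lambda_n$.
4. $\rho_n$ has mean zero on each square of the grid of side $\lambda_n/2$.

### C.2 Main Proof of the Upper Bounds

On $\mathcal C_{s,r}$ we have $\omega\lesssim m_p$ and $\chi\le m_pm_v$. The case $\mu<0$ is trivial.

**Case $\mu>0$.** Take $h=\varepsilon^{1/(\mu+\bar r)}$ and $\kappa=h^{2\bar r}\in[h^2,h]$. By Lemma C.1,
$$\varepsilon/\sqrt\kappa=h^\mu,\qquad\sqrt\kappa\,\omega(h)/h\lesssim h^{\bar r+s-1}=h^\mu.$$
If $r\ge\frac12$, then $\chi(h)/h\lesssim h^{s+r-1}=h^\mu$. If $r<\frac12$, then $\omega(h)/\sqrt\kappa\lesssim h^{s-1/2}=h^\mu$. Since $\mu<1$, Theorem 3.1 gives error $O(h^\mu)$.

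**Case $\mu=0$, $r\ge\frac12$.** Here $s+r=1$. By Cauchy–Schwarz and Lemma C.1,
$$\sum_h\frac{\chi(h)}h\le\Big(\sum_h\frac{m_p(h)^2}{h^{2s}}\Big)^{1/2}\Big(\sum_h\frac{m_v(h)^2}{h^{2r}}\Big)^{1/2}\lesssim1.$$
Also $\omega(h)\lesssim h^s$, so Lemma C.2 applies.

**Case $\mu=0$, $r<\frac12$.** Here $s=\frac12$. Take $h$ uniform on $H$ and $\kappa=h$. For each $h$, the error is $O(\varepsilon^{1/4}+\omega(h)/\sqrt h)$. Since $\sum_h\omega(h)^2/h\lesssim1$, the average over $H$ is $O(|H|^{-1/2})$.

In every case $h\ge\varepsilon^2$, so the cost is $O(h^{-3})=O(\varepsilon^{-6})$. ∎

### C.3 Main Proof of the Lower Bounds

We construct two flows that share a source and a learned field. In the second, a small extra velocity creates a fine pattern, which the learned field then unmixes to unit scale. It suffices to treat $d=2$, since all functions can be taken constant in the other coordinates.

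**Step 1: Parameters.** Fix a large integer $N$. For $1\le n\le N$, let
$$w_n=\begin{cases}1,&r<\frac12,\\ \min\{n^2,(N+1-n)^2,N\},&r\ge\frac12,\end{cases}\qquad\tau_n=c\,w_n\lambda_n^{2-2\bar r}.$$
Because $w_n\le n^2$ and $\bar r<1$, we can fix $c=c(r)>0$ with $\sum_n\tau_n\le\frac12$.

Let $\tau_*=\lambda_N^{2-2\bar r}$ if $\mu>0$, and $\tau_*=N\lambda_N^{2-2\bar r}$ otherwise. For large $N$, $\tau_*\le\frac12$. Define the amplitude
$$\eta=\frac1{20}\times\begin{cases}1,&\mu<0,\\ N^{-1/2},&\mu=0,\ r<\frac12,\\ N^{-1},&\mu=0,\ r\ge\frac12,\\ \lambda_N^\mu,&\mu>0.\end{cases}$$
These choices satisfy, uniformly in $N$,
$$\max_n\frac{\lambda_n}{\tau_n}+\frac{\eta N\lambda_N}{\tau_*}\lesssim1,\tag{C.1}$$
$$\sum_n\frac{\lambda_n^{2-2r}}{\tau_n}+\frac{\lambda_N^{2-2r}}{\tau_*}\lesssim1,\tag{C.2}$$
$$\eta^2\Big(\sum_n\tau_n\lambda_n^{-2s}+\tau_*\lambda_N^{-2s}\Big)\lesssim1.\tag{C.3}$$

For (C.1), use $2\bar r\ge1$, together with $N\lambda_N^\mu\lesssim1$ when $\mu>0$.

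For (C.2), the sum equals $c^{-1}\sum_n\lambda_n^{2(\bar r-r)}/w_n$. It is geometric if $r<\frac12$, and otherwise $\sum_n1/w_n\lesssim1$. The remaining term is at most one.

For (C.3), note that $\tau_n\lambda_n^{-2s}=c\,w_n\lambda_n^{-2\mu}$. In the four cases, the bracket is $O(1)$, $O(N)$, $O(N^2)$ and $O(\lambda_N^{-2\mu})$. The last of these uses $w_n\le(N+1-n)^2$.

**Step 2: A Flux That Creates the Pattern.** Let $\rho_*=\rho_N(\cdot,1)$ and $\xi=\nabla\Delta^{-1}\rho_*$. Then $\operatorname{div}\xi=\rho_*$, and
$$\|\xi\|_2\lesssim\lambda_N,\qquad\|\nabla\xi\|_2=1,\qquad\|\xi\|_\infty\lesssim N\lambda_N.\tag{C.4}$$
The first two bounds follow from item 3 of Lemma C.3.

For the third, the Green function $\mathcal G$ of $\mathbb T^2$ satisfies $|\nabla\mathcal G(z)|\lesssim|z|^{-1}$ and $|\nabla^2\mathcal G(z)|\lesssim|z|^{-2}$. Split $\xi(x)=\int\nabla\mathcal G(x-y)\rho_*(y)\,dy$ over the squares in item 4. Squares within distance $2\lambda_N$ of $x$ contribute $O(\lambda_N)$. On each other square, subtract the value of the kernel at the center, using the zero mean. These squares contribute
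$$O\Big(\lambda_N\int_{\lambda_N\le|z|\le1}|z|^{-2}\,dz\Big)=O(N\lambda_N).$$

**Step 3: The Two Flows.** Define a scalar $\rho$ and a field $b$ in three phases.

- On $[0,\tau_*]$, let $\rho_t=(t/\tau_*)\rho_*$ and $b_t=0$.
- Next take consecutive intervals $[t_n,t_n+\tau_n]$, in the order $n=N,\dots,1$. With $t'=1-(t-t_n)/\tau_n$, let $\rho_t=\rho_n(\cdot,t')$ and $b_t=-u_n(\cdot,t')/\tau_n$.
- For the remaining time, hold $\rho_t$ at its final value $\bar\rho$, the initial state of level $n=1$, and let $b_t=0$.

The first flow is $(1,b)$. The second is
$$p=1+\eta\rho,\qquad v=b-\mathbf 1_{\{t\le\tau_*\}}\frac{\eta\,\xi}{\tau_*\,p}.$$
By item 1 and $\operatorname{div}\xi=\rho_*$, both solve the continuity equation. Both start from the uniform law.

**Step 4: Membership in the Class.** We have $\frac12\le p\le\frac32$. The speeds are $O(1)$ by (C.1) and (C.4). For the seminorms, use $[f]_\sigma\lesssim\|f\|_2^{1-\sigma}\|\nabla f\|_2^\sigma$.

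On the interval of level $n$,
$$[p_t]_s\lesssim\eta\lambda_n^{-s},\qquad[b_t]_r\lesssim\lambda_n^{1-r}/\tau_n.$$
On $[0,\tau_*]$, (C.4) and $\|\nabla p_t\|_\infty\lesssim\lambda_N^{-1}$ give $\|v_t\|_2\lesssim\eta\lambda_N/\tau_*$ and $\|\nabla v_t\|_2\lesssim\eta/\tau_*$. Hence
$$[p_t]_s\lesssim\eta\lambda_N^{-s},\qquad[v_t]_r\lesssim\lambda_N^{1-r}/\tau_*.$$
The last phase contributes $O(1)$. Square these bounds and integrate in time. By (C.2) and (C.3), both flows lie in $\mathcal C_{s,r}$ once $\Lambda$ exceeds a constant independent of $N$.

**Step 5: Indistinguishability.** Take $\hat v=b$. Its risk for the first flow is zero. Its risk for the second is at most a constant times
$$\eta^2\lambda_N^2/\tau_*\le\lambda_N^{2(\mu_++\bar r)},\qquad\mu_+=\max\{\mu,0\}.$$
Choose the least $N$ for which this bound, including its constant, is at most $\varepsilon^2$. Then $\lambda_N\asymp\varepsilon^{1/(\mu_++\bar r)}$ and $N\asymp\log(1/\varepsilon)$.

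The two targets are $1$ and $1+\eta\bar\rho$, where $\bar\rho$ is a fixed smooth function with $\|\bar\rho\|_2=1$. Testing against a multiple of $\bar\rho$ shows that their distance is $\gtrsim\eta$. Every procedure receives the same input for both flows, so its error is $\gtrsim\eta$ on one of them. In each case, $\eta$ has the order claimed. ∎

## D Proof of Theorem 5.1

**Organization.** Section D.1 proves the gain of half a derivative on the torus and in Gaussian space. Section D.2 deduces the theorem.

### D.1 Auxiliary Lemmas

**Lemma D.1 (Velocity Averaging on the Torus).** For rectified flow on $\mathbb T^d$, with $j=pv$ and $\alpha\ge0$,
$$\int_0^1\big([p_t]_{1/2+\alpha}^2+[j_t]_{1/2+\alpha}^2\big)\,dt\lesssim[g]_\alpha^2.$$

*Proof.* Let $f(x,w)=g(x,x+w)$ for $w\in[-\frac12,\frac12)^d$. Each component of $(p_t,j_t)$ has the form
$$F_t(x)=\int\phi(w)f(x-tw,w)\,dw,\qquad|\phi|\le1.$$
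Taking Fourier coefficients in $x$,
$$\tilde F_t(k)=\int\phi(w)\tilde f(k,w)\,e^{-2\pi itk\cdot w}\,dw.$$
For $k\ne0$, integrate first over hyperplanes orthogonal to $k$. What remains is a one-dimensional Fourier transform evaluated at $t|k|$. Sections of the cube have bounded area, so Plancherel and Cauchy–Schwarz give
$$\int_{\mathbb R}|\tilde F_t(k)|^2\,dt\lesssim\frac1{|k|}\int|\tilde f(k,w)|^2\,dw=\frac1{|k|}\sum_{k_0+k_1=k}|\tilde g(k_0,k_1)|^2.$$
Multiply by $|k|^{1+2\alpha}$ and sum over $k\ne0$. ∎

For the Gaussian case, let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Write $\mathbb E_0$ for expectation under $\pi\otimes\pi$. For angles $\theta$ between $0$ and a right angle, define
$$U_\theta=X_0\cos\theta+X_1\sin\theta,\qquad V_\theta=-X_0\sin\theta+X_1\cos\theta,$$
$$G_\theta(x)=\mathbb E_0[g\mid U_\theta=x],\qquad J_\theta(x)=\mathbb E_0[gV_\theta\mid U_\theta=x].$$
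Under $\mathbb E_0$, the vectors $U_\theta$ and $V_\theta$ are independent standard Gaussians. Hence $1/\Lambda\le G\le\Lambda$ and $|J|\le\Lambda$. Under the coupling, $U_\theta$ has density $P_\theta=G_\theta\varphi$ and velocity $w_\theta=J_\theta/G_\theta$, with $|w|\le\Lambda^2$.

**Lemma D.2 (Gaussian Velocity Averaging).** The function $\Psi_\theta=(\sqrt{P_\theta},\sqrt{P_\theta}\,w_\theta)$ satisfies $\int[\Psi_\theta]_{1/2}^2\,d\theta\lesssim1$.

*Proof.* Let $\Pi_n$ be the projection onto Hermite polynomials of degree exactly $n$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. Put $\mathcal N(F)=\sum_{n\ge1}\sqrt n\,\|\Pi_nF\|^2$.

**Step 1: Averaging in Each Degree.** Fix $n\ge1$. We treat two cases together:

- $\psi_\theta=\Pi_nG_\theta$ and $T_\theta=\psi_\theta(U_\theta)$;
- $\psi_\theta=\Pi_nJ_\theta$ and $T_\theta=\psi_\theta(U_\theta)\cdot V_\theta$.

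As a function of $(X_0,X_1)$, $T_\theta$ has Hermite degree $n'=n$ in the first case and $n'=n+1$ in the second.

Let $\beta=\theta'-\theta$. In the first case, Mehler's formula gives $\mathbb E_0T_\theta T_{\theta'}=\cos^n\!\beta\,\langle\psi_\theta,\psi_{\theta'}\rangle$. In the second, integrate by parts in $V_\theta$ and then in $V_{\theta'}$, using
$$U_{\theta'}=U_\theta\cos\beta+V_\theta\sin\beta,\qquad V_{\theta'}=-U_\theta\sin\beta+V_\theta\cos\beta.$$
Mehler's formula then gives
$$\mathbb E_0T_\theta T_{\theta'}=\cos^{n+1}\!\beta\,\langle\psi_\theta,\psi_{\theta'}\rangle-\sin^2\!\beta\,\cos^{n-1}\!\beta\sum_{i,l}\langle\partial_l\psi_\theta^i,\partial_i\psi_{\theta'}^l\rangle.$$
Since $\|\nabla\psi_\theta\|^2=n\|\psi_\theta\|^2$, both cases satisfy
$$|\mathbb E_0T_\theta T_{\theta'}|\le\big(\cos^n\!\beta+n\sin^2\!\beta\,\cos^{n-1}\!\beta\big)\,\|\psi_\theta\|\,\|\psi_{\theta'}\|.$$
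The bracket has integral $O(n^{-1/2})$ over the range of $\beta$. Indeed, integration by parts turns the integral of its second term into that of $\cos^{n+1}\beta$.

Let $I=\int\|\psi_\theta\|^2\,d\theta$. Schur's test yields
$$I=\mathbb E_0\Big[g\int T_\theta\,d\theta\Big]\le\|\Pi_{n'}g\|\,\Big\|\int T_\theta\,d\theta\Big\|\lesssim\|\Pi_{n'}g\|\,\big(n^{-1/2}I\big)^{1/2}.$$
Thus $\sqrt n\,I\lesssim\|\Pi_{n'}g\|^2$. Summing over $n$,
$$\int\big(\mathcal N(G_\theta)+\mathcal N(J_\theta)\big)\,d\theta\lesssim\|g\|^2\le\Lambda^2.\tag{D.1}$$

**Step 2: Composition.** For independent standard Gaussians $U,V$, Mehler's formula gives
$$\mathcal N(F)=c_0\int_0^\infty\mathbb E\big|F(U)-F\big(e^{-\tau}U+\sqrt{1-e^{-2\tau}}\,V\big)\big|^2\,\tau^{-3/2}\,d\tau,$$
with an absolute constant $c_0$. The map $(G,J)\mapsto(\sqrt G,J/\sqrt G)$ is Lipschitz on $\{1/\Lambda\le G\le\Lambda,\ |J|\le\Lambda\}$. By (D.1), the bounded function $F_\theta=(\sqrt{G_\theta},J_\theta/\sqrt{G_\theta})$ therefore satisfies $\int\mathcal N(F_\theta)\,d\theta\lesssim1$.

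**Step 3: Return to Lebesgue Measure.** Integration by parts gives
$$\int|\nabla(\sqrt\varphi\,F)|^2=\int\Big(|\nabla F|^2+\Big(\frac d2-\frac{|x|^2}4\Big)|F|^2\Big)\varphi\le\sum_{n\ge0}\Big(n+\frac d2\Big)\|\Pi_nF\|^2.$$
Multiplication by $\sqrt\varphi$ is unitary from Gaussian $L^2$ to $L^2(\mathbb R^d)$, and the square root is operator monotone. Hence $[\sqrt\varphi\,F]_{1/2}^2\lesssim\mathcal N(F)+\|F\|^2$. Apply this to $\Psi_\theta=\sqrt\varphi\,F_\theta$. ∎

### D.2 Main Proof of Theorem 5.1

**Step 1: The Torus.** The formula in Lemma D.1 gives $1/\Lambda\le p\le\Lambda$ and $|v|\le\sqrt d/2$. Hence $|\delta_yv|\lesssim|\delta_yp|+|\delta_yj|$. For $\sigma\in(0,1)$, the quantity $[f]_\sigma^2$ is a constant multiple of $\int_{\mathbb R^d}\|\delta_yf\|_2^2\,|y|^{-d-2\sigma}\,dy$. So $[v_t]_\sigma\lesssim[p_t]_\sigma+[j_t]_\sigma$.

By Lemma D.1, the flow lies in $\mathcal C_{1/2+\alpha,\,1/2+\alpha}$ after enlarging $\Lambda$. For $\alpha=0$, the bound $[g]_0\le\Lambda$ is automatic. Theorem 4.1, through Lemma C.2, gives part 1. For $\alpha>0$, we have $\mu=2\alpha$ and $\bar r=\frac12+\alpha$, which gives part 3.

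**Step 2: Change of Variables on $\mathbb R^d$.** Let $\sigma_t^2=(1-t)^2+t^2$ and $\theta(t)=\arctan\frac t{1-t}$. Then $X_t=\sigma_tU_{\theta(t)}$ and $\dot\theta=\sigma_t^{-2}$. Differentiating shows that $w_{\theta(t)}(x)=\sigma_t\big(v_t(\sigma_tx)-\dot\sigma_tx\big)$. Define
$$\hat w_{\theta(t)}(x)=\sigma_t\big(\hat v_t(\sigma_tx)-\dot\sigma_tx\big).\tag{D.2}$$
Then $\iint|\hat w-w|^2P\,dx\,d\theta=\mathcal R(\hat v)$, and the flow $(P,w)$ has the original source and target.

Rescale $\theta$ linearly to $[0,1]$. This changes the risk by a constant factor and leaves the speed at most $\Lambda'=2\Lambda^2$. We apply Lemma C.2 to this flow, with $\Lambda'$ in place of $\Lambda$.

**Step 3: The Moduli on $\mathbb R^d$.** By Lemmas D.2 and C.1, $\sum_hm_\Psi(h)^2/h\lesssim1$. In particular, $\omega(h)\lesssim\sqrt h$.

Let primes on functions denote evaluation at $x+y$. The identity
$$(\sqrt P+\sqrt{P'})(w-w')=2(\sqrt P\,w-\sqrt{P'}\,w')-(\sqrt P-\sqrt{P'})(w+w')$$
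shows that $|\delta_yP|\,|\delta_yw|\lesssim|\delta_y\Psi|^2$.

Now suppose $|y|\le h\le1$ and $P(x)>\Lambda'^2P(x+y)$. Then $\varphi(x)>4\varphi(x+y)$, which forces $x\cdot y>\frac12$. By Chebyshev's inequality and $P\le\Lambda\varphi$, this event has $P$-probability at most $4\Lambda h^2$. Therefore
$$\chi(h)\lesssim m_\Psi(h)^2+h^2,\qquad\sum_h\chi(h)/h\lesssim1.$$
Lemma C.2 gives part 1.

**Step 4: Identifiability.** Suppose two couplings share $p_0$ and $v$. The field $\hat v=v$ has zero risk for both, and the sampler has the same output law for both. By part 1, the two targets are within $O(1/\log(1/\varepsilon))$ of each other for every small $\varepsilon$. Letting $\varepsilon\to0$ proves part 2. ∎
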